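# COUNTING BUMPS THAT CANNOT BE LOCATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significant modes of a density $f$ are the downcrossings of a band $[-\epsilon,\epsilon]$ by $f'$. For independent observations from a known Hölder class on $[0,1]$, we determine the minimax error in counting them, when any value between the counts at thresholds $3\epsilon/2$ and $\epsilon/2$ is accepted as correct. The upper and lower bounds hold for all large $n$ and all small $\epsilon$. They agree up to constants, including those in the exponentials, and an arbitrarily small power of $\log n$. When $f'$ is Lipschitz, the number of significant modes can be of order $1/\epsilon$. They can be located with $o(1/\epsilon)$ mistakes if and only if $n\epsilon^5\to\infty$, but they can be counted with error $o(1/\epsilon)$ if and only if $n\epsilon^5\log^4n\to\infty$. Over most of the range between these thresholds the counting error is $\epsilon^{-1}(n\epsilon^5)^{-1/4}(\log n)^{-2+o(1)}$, and it is caused by the nearly flat parts of $f$. The results cover every derivative of order less than the smoothness.

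*Key words and phrases*: Significant modes, downcrossings, minimax risk, flat parts, polynomial approximation, moment matching.

## 0. Introduction

This paper asks how accurately the modes of an unknown density can be counted. Tests for their number were given by Silverman (1981) and Hartigan and Hartigan (1985), and Donoho (1988) showed that nonparametric confidence bounds for it can only be one-sided. Fraiman and Meloche (1999) therefore proposed to count significant modes, defined as downcrossings of $[-\epsilon,\epsilon]$ by $f'$. They proved that the count for an estimate $\hat f'$ lies between the true counts at $3\epsilon/2$ and $\epsilon/2$ whenever $\|\hat f'-f'\|_\infty<\epsilon/4$. They also found their probability bounds far too pessimistic, and their Remark 4 calls for a direct analysis of the count.

Later work includes Davies and Kovac (2004), Dümbgen and Walther (2008), Schmidt-Hieber *et al.* (2013), Bauer *et al.* (2017) and Li *et al.* (2020). Hall and Ooi (2004) and Henneuse (2024) give thresholds below which the exact number of modes cannot be recovered. The guarantees in these papers concern modes that can be detected one at a time. We determine the counting error on both sides of the detection threshold, and show that counting remains possible below it.

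Let $X_1,\dots,X_n$ be independent with density $f$. Fix an integer $r\ge1$ and numbers $s>r$ and $L>0$, and put $m=\lceil s\rceil-1$. The class $\mathcal F$ consists of the $m$ times differentiable densities on $[0,1]$ with
$$|f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{s-m}.$$
An $\epsilon$-downcrossing of a function $g$ is a pair $x<y$ with $g(x)>\epsilon$ and $g(y)<-\epsilon$. We write $\rho_\epsilon(g)$ for the largest number of such pairs with $x_1<y_1<x_2<y_2<\cdots$. From now on $g=f^{(r)}$. The case $r=1$ gives the count of Fraiman and Meloche, whose smoothness assumptions correspond to $s=2$ and $s=3$. The case $r=2$ counts significant changes from convexity to concavity. Keeping their tolerance, we study
$$R_n(\epsilon)=\inf_{\hat\rho}\sup_{f\in\mathcal F}\mathcal E_f\operatorname{dist}\big(\hat\rho,\ [\rho_{3\epsilon/2}(g),\rho_{\epsilon/2}(g)]\big).$$

The answer involves the exponents
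$$\beta=s-r,\qquad p=\frac{2s+1}{\beta},\qquad \gamma=\frac{(2\beta-1)_+}{s+r+1}=\frac{(2-1/\beta)_+}{p-1}$$
and the quantities
$$K=\epsilon^{-1/\beta},\qquad \lambda=n\epsilon^p,\qquad D=\log n,\qquad t=(\lambda D^{p-1})^{1/p}.$$
Here $K$ is the order of the largest possible count, and $\lambda$ is the squared signal-to-noise ratio of the narrowest significant bump. We have $t=1$ when $\epsilon$ is smaller by the factor $\log n$ than $(\log n/n)^{1/p}$, the sup-norm rate for estimating $g$. Put
$$\Psi(a,\eta)=\min\Big\{1,\ e^{-a\lambda}\big(e^{-at}+(1+\lambda^{-\gamma})D^{-2+\eta}\big)\Big\}.$$
Our main result, Theorem 3.3, states that for each $\eta\in(0,1)$ there are $c,C>0$ such that, for all large $n$ and all small $\epsilon$,
$$cK\,\Psi(C,-\eta)\le R_n(\epsilon)\le CK\,\Psi(c,\eta).\tag{0.1}$$
Table 1 lists the resulting regimes. There $e^{-\Theta(x)}$ denotes a quantity between $ce^{-Cx}$ and $Ce^{-cx}$.

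Table 1.

| Range | $R_n(\epsilon)/K$ |
|---|---|
| $t\le\log\log n$ | $e^{-\Theta(t)}$ |
| $t/\log\log n\to\infty$ and $\lambda\le1$ | $\lambda^{-\gamma}(\log n)^{-2+o(1)}$ |
| $1\le\lambda=o(\log\log n)$ | $(\log n)^{-2+o(1)}$ |
| $\lambda\ge\log\log n$ | $e^{-\Theta(\lambda)}$ |

By contrast, the minimax number of mistakes in listing the bumps is $Ke^{-\Theta(\lambda)}$ throughout (Theorem 3.1). Thus locating starts when $\lambda\to\infty$, while counting starts when $\lambda(\log n)^{p-1}\to\infty$.

The first row of the table reflects the difficulty of deciding whether a wiggle lies on a slope, where it creates no mode. The two middle rows come from flats. The ends of a downcrossing may be far apart, and counting it once requires knowing that $g$ stays in the band between them. This is a conjunction of many conditions, none of which can be checked reliably. A conjunction of $M$ conditions can be approximated by a polynomial of degree about $\sqrt M$, and the sample supports degrees up to about $\log n$. This is the source of the exponent $2$.

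Unbiased estimation of approximating polynomials, and lower bounds by moment matching, were developed by Lepski *et al.* (1999) and Cai and Low (2011). See also Han *et al.* (2020) and, for the excess mass, Butucea *et al.* (2007). Our priors in Lemma 1.4 i) are of the kind used by Wu and Yang (2019) for support size, where Valiant and Valiant (2011) had found a logarithmic gain. Those functionals add up a function of single values, which a downcrossing count does not.

The further ideas we need come from complexity theory. The polynomial for a conjunction is that of Nisan and Szegedy (1994), and our recursion resembles the spatial search of Aaronson and Ambainis (2005). Our two-stage prior is a statistical version of dual block composition (see Sherstov (2013)), with an inner pair of very small one-sided error as in Bun *et al.* (2018).

Section 1 proves the lower bound. Section 2 gives general results on estimating the probability of a long conjunction. Section 3 applies them to bumps and compares counting with locating. Section 4 contains remarks.

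## 1. Limits to estimability

The positive constants $c,C$ may change from line to line and depend only on $r,s,L$ and $\eta\in(0,1)$. We always take $n$ large and $\epsilon$ small in terms of these parameters. If $\lambda\le D$ then $\lambda\le t$, and if $\lambda>D$ then $t>D$. The condition $t\ge1$ means $\lambda\ge D^{1-p}$ and implies $K\le n$. The total variation norm of a signed measure is denoted by $\|\cdot\|$.

We use Bernstein's classical bound $|P(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^d$ for polynomials of degree at most $d$ that are bounded by one on $[-1,1]$. It gives
$$|P(x)|\le\big(|x|+\sqrt{x^2-1}\big)^d\quad(x\text{ real},\ |x|\ge1),\qquad |P(z)|\le e^{d|z|}\quad(z\in\mathbb C).\tag{1.1}$$

LEMMA 1.1. *The densities in $\mathcal F$ are uniformly bounded. If $f_I$ is the $L^2(I)$ projection of $f$ on the polynomials of degree at most $m$, then $|f_I^{(r)}-g|\le C|I|^\beta$ on the interval $I$. Moreover, $\rho_{\epsilon/2}(g)\le CK$.*

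PROOF. Let $P$ be the Taylor polynomial of degree $m$ at a point of $I$. On $I$ we have $|f-P|\le L|I|^s$ and $|g-P^{(r)}|\le L|I|^\beta$. Since $f_I-P$ is the projection of $f-P$, equivalence of norms on polynomials bounds its $r$-th derivative by $C|I|^\beta$. For $I=[0,1]$ we have $\int|P|\le1+L$, so $P$ and $f$ are uniformly bounded.

Choose a dyadic length $\ell_*\in[c/K,1/K]$ for which the approximation error is at most $\epsilon/4$. Partition $[0,1]$ into intervals of this length, which we call *cells*. A cell $I$ contains at most $m+1$ points of a sequence of $\epsilon/2$-downcrossings, because $f_I^{(r)}$ alternates in sign at these points. □

LEMMA 1.2. *Let $\Pi_+$ and $\Pi_-$ be priors on $\mathcal F$, and let $\mathcal P_\pm$ be the corresponding mixtures of the laws of a Poisson process with intensity $2nf$. Then*
$$2R_n(\epsilon)\ge\int\rho_{3\epsilon/2}(g)\,d\Pi_+-\int\rho_{\epsilon/2}(g)\,d\Pi_--CK\|\mathcal P_+-\mathcal P_-\|.$$

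PROOF. We may assume that $0\le\hat\rho\le CK$. The loss is at least $\rho_{3\epsilon/2}(g)-\hat\rho$ and at least $\hat\rho-\rho_{\epsilon/2}(g)$. Average the first bound under $\Pi_+$ and the second under $\Pi_-$, and add. This gives the claim with the distance between the $n$-sample mixtures.

That distance is nondecreasing in the sample size, and $\|\mathcal P_+-\mathcal P_-\|$ is its average over a Poisson sample size of mean $2n$. It is therefore at most $2\|\mathcal P_+-\mathcal P_-\|$. □

All our priors use one piecewise polynomial $\varphi\in C^{m+1}(\mathbb R)$, supported in $[0,1]$, such that
$$\int\varphi=0,\qquad-\tfrac14\le\varphi^{(r)}\le1,\qquad\varphi^{(r)}=1\text{ on some interval}.$$
We call this interval the plateau. To construct $\varphi$, start with a $C^{m+1}$ piecewise polynomial with values in $[0,1]$, equal to one on some interval and with very short support in $(0,1/2)$. Cancel its moments of orders $0,\dots,r$ by a small correction of the same kind supported in $[1/2,1]$, and integrate $r$ times. Note that $\varphi^{(r)}$ changes sign finitely often.

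For an interval $I$ with left end $x_I$, put
$$\varphi_I(x)=\epsilon|I|^r\varphi\big((x-x_I)/|I|\big).$$
An *$A$-block* is a subinterval of $[0,1]$ of length $\ell(A)=(A\epsilon/c_1)^{1/\beta}$. We fix $c_1$ so small that any sum $\sum\xi_I\varphi_I$ over disjoint $A$-blocks, with $|\xi_I|\le A$, is bounded by $1/4$ and has Hölder constant at most $L/2$. Adding one or two such sums to the uniform density gives a member of $\mathcal F$. Since $(2r+1)/\beta=p-2$, every $A$-block satisfies
$$nA^2\int\varphi_I^2\le C\lambda A^p.\tag{1.2}$$

For example, take consecutive $2$-blocks $I,I'$ and the densities $1$ and $1+2\varphi_I-2\varphi_{I'}$. The first has $\rho_{\epsilon/2}=0$ and the second has $\rho_{3\epsilon/2}\ge1$. Their $n$-sample laws $\mathcal Q_0,\mathcal Q_1$ have Kullback divergence at most $C\lambda$. The inequality $\int\min(d\mathcal Q_0,d\mathcal Q_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Lemma 2.6) gives
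$$\int\min(d\mathcal Q_0,d\mathcal Q_1)\ge\tfrac12e^{-C\lambda},\qquad\text{and hence}\qquad R_n(\epsilon)\ge ce^{-C\lambda}.\tag{1.3}$$

LEMMA 1.3. *Let $I$ be an $A$-block and let $f_0\ge3/4$ be bounded. For a probability measure $\nu$ on $[-A,A]$, let $\mathcal P_\nu$ be the mixture over $\xi\sim\nu$ of the Poisson laws on $I$ with intensity $2n(f_0+\xi\varphi_I)$. There is a constant $C_1$ such that, with $V=C_1\lambda A^p$,*
$$\|\mathcal P_\nu-\mathcal P_{\nu^*}\|\le2(eV/d)^{d/2}$$
*whenever $\nu$ and $\nu^*$ have the same first $d\ge2V$ moments.*

PROOF. The likelihood ratios with respect to $\xi=0$ satisfy $\mathcal E_0L_\xi L_{\xi'}=e^{\omega\xi\xi'}$, where $\omega=2n\int\varphi_I^2/f_0$. By (1.2), $\omega A^2\le V$ for a suitable $C_1$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_{i>d}\frac{\omega^i}{i!}\Big(\int\xi^i\,d(\nu-\nu^*)\Big)^2\le4\sum_{i>d}\frac{V^i}{i!}\le4\Big(\frac{eV}d\Big)^d.\qquad\square$$

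LEMMA 1.4. *Let $d,q\ge1$ be integers.*

i) *For $0<a\le1/2$ there are probability measures $\pi$ on $[a^2,1]$ and $\pi^*$ on $\{0\}\cup[a^2,1]$ with the same first $d$ moments and $\pi^*(\{0\})\ge e^{-3ad}$.*

ii) *Suppose either that $d=q$, $A=2$ and $\tau=0$, or that $G\ge4$, $A\ge Gd$ and $\tau=6(16/G)^q\le1$. Then there are probability measures $\nu,\nu^*$ on $[-A,A]$ with the same first $d$ moments and*
$$\nu^*(\{2\})\ge\tfrac128^{-q},\qquad\nu(|\xi|>\tfrac12)\le\tau,\qquad\nu^*(|\xi|>\tfrac12,\ \xi\ne2)\le\tau.$$

PROOF. Suppose that $S_1,S_2$ are compact and that all polynomials of degree at most $d$ satisfy
$$|P(x_0)|\le B\sup_{S_1}|P|+\tau\sup_{S_2}|P|.\tag{1.4}$$
By the Hahn–Banach and Riesz theorems, $P(x_0)=\int P\,d\sigma$ for these polynomials, where $\sigma=\sigma_1+\sigma_2$, the measure $\sigma_i$ is carried by $S_i$, $\|\sigma_1\|\le B$ and $\|\sigma_2\|\le\tau$. Taking $P=1$ shows that $Z=\|\sigma^+\|=1+\|\sigma^-\|$ lies in $[1,B+\tau]$. The probability measures $\sigma^+/Z$ and $(\delta_{x_0}+\sigma^-)/Z$ then have the same first $d$ moments. It remains to verify (1.4) in each case.

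For i), take $x_0=0$, $S_1=[a^2,1]$ and $\tau=0$. By (1.1) we may take $B=((1+a)/(1-a))^d\le e^{3ad}$.

For ii), take $x_0=2$, $S_1=[-\frac12,\frac12]$, $S_2=[-A,A]$ and $B=8^q$. In the first case (1.4) follows from (1.1). In the second, normalize so that $\sup_{S_2}|P|=1$. By (1.1), $|P(z)|\le e$ for $|z|\le G$. By Cauchy's estimates, the Taylor polynomial of $P$ of degree $q$ at zero is within $e(2/G)^q$ of $P$ on $[-2,2]$. Applying the first case to this Taylor polynomial gives (1.4). □

The first construction hides bumps on slopes.

LEMMA 1.5. *There is $c_2>0$ such that $R_n(\epsilon)\ge cKe^{-Ct}$ whenever $t\le c_2\log D$.*

PROOF. Take $A=D/t$, so that $V=C_1D$ and $\ell(A)\asymp(D/n)^{1/(2s+1)}$. Pack $[0,1]$ with $A$-blocks. Pack the plateau of each with $2$-blocks carrying the coefficients $2,-2,2,-2,\dots$, and let $f_0$ be the uniform density plus these perturbations. Put $f=f_0+\sum\xi_I\varphi_I$, the sum being over the $A$-blocks.

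If $\xi_I=0$, then $I$ contains at least $cK\ell(A)$ successive $3\epsilon/2$-downcrossings. If $|\xi_I|\ge2$, then $g$ has the sign of $\xi_I\varphi_I^{(r)}$ wherever it is nonzero in $I$. In that case $I$ contains at most $C$ points of any sequence of downcrossings.

Apply Lemma 1.4 i) with $a=2/A$ and $d=\lceil(e^3C_1+4)D\rceil$. Let $\xi_I=\pm A\sqrt{\zeta_I}$, with independent fair signs and independent $\zeta_I$, drawn from $\pi^*$ under $\Pi_+$ and from $\pi$ under $\Pi_-$. Then $\Pi_+(\xi_I=0)\ge e^{-Ct}$. There are at most $n$ blocks of length $\ell(A)$, so Lemma 1.3 gives $\|\mathcal P_+-\mathcal P_-\|\le2n^{-3}$. By Lemma 1.2,
$$2R_n(\epsilon)\ge cKe^{-Ct}-CK(t/D)^{1/\beta}-CKn^{-3}.$$
The first term dominates if $c_2$ is small. □

The second construction hides bumps in flats.

LEMMA 1.6. *If $t\ge1$, then $R_n(\epsilon)\ge cKe^{-C\lambda}(1+\lambda^{-\gamma})D^{-2-3\eta}$.*

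PROOF. Take $\nu,\nu^*$ from Lemma 1.4 ii) and a number $b\ge1$. The parameters will be chosen at the end. Put $\Delta=\mathcal P_{\nu^*}-\mathcal P_\nu$, with $f_0=1$, and
$$d'=\lceil4D/b\rceil,\qquad a=\frac1{30d'},\qquad M=\frac{6\cdot8^q}{a^2}.$$
We claim that
$$M\|\Delta\|\le e^{-b},\quad M\tau\le C/D,\quad(M+1)\ell(A)\le1\quad\Longrightarrow\quad R_n(\epsilon)\ge\frac c{M\ell(A)}.\tag{1.5}$$

Place $N=\lfloor1/((M+1)\ell(A))\rfloor$ disjoint windows in $[0,1]$, each consisting of $M+1$ consecutive $A$-blocks, and put $f=1+\sum\xi_I\varphi_I$. The last block of each window has coefficient $-2$. Take $\pi,\pi^*$ from Lemma 1.4 i), with $d'$ matched moments. Independently for each window, draw $\zeta$ from $\pi$ under $\Pi_+$ and from $\pi^*$ under $\Pi_-$. Given $\zeta$, draw the other $M$ coefficients independently, each from $\nu^*$ with probability $\zeta$ and from $\nu$ otherwise.

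Given $\zeta$, the data in these $M$ blocks have law $(\mathcal P_\nu+\zeta\Delta)^{\otimes M}$. Expand this in powers of $\zeta$. The terms of degree at most $d'$ have the same average under both priors, so the two mixtures differ in norm by at most
$$\sum_{i>d'}(M\|\Delta\|)^i\le n^{-4}.$$
Since $N\le CK\le Cn$, we get $K\|\mathcal P_+-\mathcal P_-\|\le Cn^{-2}$.

Under $\Pi_+$ we have $\zeta\ge a^2$, so each random coefficient equals $2$ with conditional probability at least $3/M$. A window with such a coefficient contains a $3\epsilon/2$-downcrossing. Hence the mean of $\rho_{3\epsilon/2}(g)$ is at least $(1-e^{-3})N\ge0.95N$.

Call one of the random blocks irregular if $|\xi_I|>1/2$, unless $\xi_I$ was drawn from $\nu^*$ and equals $2$. Each is irregular with probability at most $\tau$, and each contains at most $C$ points of a sequence of downcrossings. An $\epsilon/2$-downcrossing with neither point in an irregular block starts in a block where $2$ was drawn from $\nu^*$, and ends in the last block of some window. Successive downcrossings of this kind start in different windows, all having $\zeta\ne0$. Under $\Pi_-$, the mean of $\rho_{\epsilon/2}(g)$ is therefore at most
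$$(1-e^{-1/10}+CM\tau)N\le0.2N.$$
Lemma 1.2 now proves (1.5). We make two choices of the parameters.

*First choice.* Let $A=2$, $\tau=0$, $b=1$ and $d=q=\lceil\frac\eta3\log D+B\lambda\rceil$. Then $V/q\le C_12^p/B$. For a large constant $B$, Lemma 1.3 gives
$$\|\Delta\|\le2e^{-(3+9/\eta)q}\le2e^{-3q}D^{-3}.$$
Also $M\le Ce^{3q}D^2\le Ce^{C\lambda}D^{2+\eta}$, so $M\|\Delta\|\le C/D\le e^{-1}$. If $(M+1)\ell(2)\le1$, we use (1.5). Otherwise (1.3) gives $R_n(\epsilon)\ge ce^{-C\lambda}/(M\ell(2))$. In both cases
$$R_n(\epsilon)\ge cKe^{-C\lambda}D^{-2-\eta}.$$
Since $\gamma<2$, this proves the lemma if $\gamma=0$ or $\lambda\ge D^{-\eta}$.

*Second choice.* Suppose that $\gamma>0$ and $D^{1-p}\le\lambda<D^{-\eta}$. Let
$$q=\lceil\tfrac\eta3\log D\rceil,\qquad G=16e^{12/\eta},\qquad A=c_3\lambda^{-1/(p-1)},\qquad d=\lfloor A/G\rfloor,\qquad b=d/2.$$
Then $\tau\le6D^{-4}$ and $c_3D^{\eta/(p-1)}\le A\le c_3D$. Since $V=C_1c_3^{p-1}A$, a small $c_3$ ensures that $V\le e^{-3}d$, whence $\|\Delta\|\le2e^{-d}$. Moreover $M\le CD^{2+\eta}A^{-2}$. As $d$ grows at least like a positive power of $D$, the first two conditions in (1.5) hold. Finally,
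$$M\ell(A)\le CD^{2+\eta}A^{1/\beta-2}/K\le CD^{2+\eta}\lambda^\gamma/K.$$
This tends to zero because $K\ge n^{1/(2s+1)}$. So (1.5) applies and gives $R_n(\epsilon)\ge cK\lambda^{-\gamma}D^{-2-\eta}$. □

THEOREM 1.7. *For large $n$ and small $\epsilon$, $R_n(\epsilon)\ge cK\,\Psi(C,-\eta)$.*

PROOF. For $t\le1$, Lemma 1.5 gives $R_n(\epsilon)\ge cK$. For $t\ge1$, Lemma 1.6 with $\eta/3$ in place of $\eta$ gives the second summand in $\Psi$. Lemma 1.5 gives the first summand when $t\le c_2\log D$. For larger $t$, the first summand is smaller than the second, provided that $C\ge3/c_2$. □

## 2. General results

We first show that a count needs accuracy only on most cells.

LEMMA 2.1. *Let $\tilde g$ be a polynomial of degree at most $m$ on each cell, and suppose that $|\tilde g-g|\le\epsilon/2$ except on $b$ cells. Then*
$$\rho_\epsilon(\tilde g)\ge\rho_{3\epsilon/2}(g)-(m+1)b.$$
*Moreover, in any sequence of $\epsilon$-downcrossings of $\tilde g$, all but at most $(m+1)b$ are $\epsilon/2$-downcrossings of $g$.*

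PROOF. Take a sequence of $3\epsilon/2$-downcrossings of $g$, or one of $\epsilon$-downcrossings of $\tilde g$. Each cell contains at most $m+1$ of its points. Discard the pairs with a point in an exceptional cell. The remaining pairs are downcrossings of the other function, at a threshold smaller by $\epsilon/2$. □

When $\lambda$ is small, the data do not provide such a $\tilde g$. We shall instead estimate the *law* of a random $\tilde g$, one coefficient at a time, by signed measures. The *cost* of a random signed measure $\hat\mu$ is $\frac12\log\mathcal E\|\hat\mu\|^2$. Costs add under products of independent measures. Write $\|X\|_2=(\mathcal EX^2)^{1/2}$. If the process $X(z)$ is independent of $\hat\mu$, then conditioning and Minkowski's inequality give
$$\Big\|\int X(z)\,d\hat\mu(z)\Big\|_2\le e^{\operatorname{cost}(\hat\mu)}\sup_z\|X(z)\|_2.\tag{2.1}$$

LEMMA 2.2. *Let $\kappa$ be a bounded function, $0<\delta\le A$, $y_0\in\mathbb R$, and let $T\ge1$ be an integer. Put $\theta=T/\delta$. From a Poisson process with intensity $n'f$ one can compute a signed measure $\hat\mu$ on $\mathbb R$ with the following property. If $y=\int\kappa f$ satisfies $|y-y_0|\le A/2$, and $\int\kappa^2f\le n'v$, then $\mathcal E\hat\mu$ is the law of a random variable $Y$ with $\mathcal P(|Y-y|>\delta)\le4e^{-T}$, and*
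$$\operatorname{cost}(\hat\mu)\le C\log(2+\theta A)+C\min\big\{\theta^2v,\ \theta A\log(2+\theta v/A)\big\}.$$

PROOF. Put $N=\lceil10A/\delta\rceil$ and $d=TN$, so that $10\theta A\le d\le11\theta A$. Let $U$ have the generalized Jackson density
$$F(u)\propto\Big(\frac{\sin(Nu/2)}{N\sin(u/2)}\Big)^{2T},\qquad|u|\le\pi.$$
The ratio in parentheses is at least $2/\pi$ for $|u|\le\pi/N$, and its modulus is at most $\pi/(N|u|)$. Hence
$$\mathcal P(|U|>10/N)\le\frac{10}\pi\Big(\frac{\pi^2}{20}\Big)^{2T}\le4e^{-T}.$$
Write $y=y_0+A\cos\alpha$ and put $Y=y_0+A\cos(\alpha+U)$. This variable has the required concentration.

The law of $Y$ is the image, under $u\mapsto y_0+A\cos u$, of the density
$$P_u(y)=F(u-\alpha)+F(u+\alpha),\qquad0\le u\le\pi.$$
The periodic extension of $F$ is an even, nonnegative trigonometric polynomial of degree less than $d$ and integral one. Thus $P_u$ is a polynomial in $y$ of degree less than $d$, and $0\le P_u\le2d$ on $[y_0-A,y_0+A]$. For $|y-y_0|\le A/2$, (1.1) gives $|P_u(y+z)|\le2de^{22\theta|z|}$. Cauchy's estimate with radius $i/(22\theta)$ then gives $|P_u^{(i)}(y)|\le2d(60\theta)^i$.

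The product $E_z=\prod(1+z\kappa(X)/n')$ over the points of the process satisfies
$$\mathcal EE_z=e^{zy},\qquad\mathcal EE_zE_{z'}=e^{(z+z')y+zz'v_0},\qquad v_0=\int\kappa^2f/n'.$$
For a polynomial $P$, put $\hat P=P(\partial_z)E_z|_{z=0}$. These identities show that $\mathcal E\hat P=P(y)$ and $\mathcal E\hat P^2=\sum_iv_0^iP^{(i)}(y)^2/i!$.

Let $\hat\mu$ be the image of $\hat P_u\,du$ under the same map. Its mean is the law of $Y$. With $x=3600\theta^2v$,
$$\mathcal E\|\hat\mu\|^2\le4\pi^2d^2\sum_{i\le d}\frac{x^i}{i!}\le4\pi^2d^2\min\big\{e^x,\ e^d(1+x/d)^d\big\}.\qquad\square$$

Integrating a conjunction directly against many such measures would incur the sum of their costs. The next two results allow us to pay roughly for the square root of their number.

LEMMA 2.3. *For integers $M\ge2$ and $H\ge1$ there is a multilinear polynomial $Q$ in $M$ variables, of degree at most $8H\sqrt M$, whose coefficients have absolute sum at most $3^M$, and such that*
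$$\Big|Q(z)-\prod_ix_i\Big|\le2^{-6H}+4M\delta$$
*whenever $x\in[0,1]^M$ and $\max_i|z_i-x_i|\le\delta\le1/(2M)$.*

PROOF. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil(6H+1)\sqrt M\rceil$. Let $Q$ be the multilinear polynomial that agrees on $\{0,1\}^M$ with
$$\mathsf T_d\Big(\frac{1+\sum x_i}M\Big)\Big/\mathsf T_d\Big(1+\frac1M\Big).$$
The denominator is at least $\frac12(1+M^{-1/2})^d\ge2^{6H}$. Therefore $|Q|\le1$ and $|Q-\prod x_i|\le2^{-6H}$ at the vertices, and by multilinearity on all of $[0,1]^M$.

A mixed derivative of order $i$ at a point of the cube is an $i$-fold difference of values of $Q$ on the cube, so its modulus is at most $2^i$. Expanding at zero gives the bound on the coefficients. Expanding at $x$ gives $|Q(z)-Q(x)|\le(1+2\delta)^M-1\le4M\delta$. □

Consider a complete binary tree of height $H$, its leaves having height zero. Attach to the nodes $I$ independent random vectors $Y_I$. Suppose that we are given independent random signed measures $\hat\mu_I$ whose means are the laws of the $Y_I$. For each leaf $l$, let $\chi_l$ be a measurable $\{0,1\}$-valued function of the vectors on the path from the root to $l$.

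THEOREM 2.4. *Let $H$ be a positive multiple of an integer $k\ge2$. Suppose that $\operatorname{cost}(\hat\mu_I)\le\Gamma2^{u/2}$ at every node of height $u$, where $\Gamma\ge1$. Then there is a statistic $\hat S$, computed from the $\hat\mu_I$, such that*
$$\Big|\mathcal E\hat S-\mathcal E\prod_l\chi_l\Big|\le4^{-H},\qquad\log\|\hat S\|_2\le(11H)^{H/k}\,2^k\,\Gamma\,2^{H/2}.$$

PROOF. Put $M=2^k$. Let $I$ be a node whose height $u$ is a multiple of $k$, and let $z$ denote values of the vectors strictly above $I$. Let $S_I(z)$ be the expectation, with these values fixed, of the product of the $\chi_l$ over the leaves descending from $I$.

At a leaf, put $\hat S_l(z)=\int\chi_l(z,z')\,d\hat\mu_l(z')$. This is unbiased for $S_l(z)$, and its norm is at most $e^\Gamma$.

For $u>0$, let $I_1,\dots,I_M$ be the descendants of $I$ of height $u-k$. Let $\hat\mu$ be the product of the measures at $I$ and at its descendants of height greater than $u-k$. There are fewer than $M$ such nodes. Then
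$$S_I(z)=\int\prod_iS_{I_i}(z,z')\,d(\mathcal E\hat\mu)(z'),$$
and we define
$$\hat S_I(z)=\int Q\big(\hat S_{I_1}(z,z'),\dots,\hat S_{I_M}(z,z')\big)\,d\hat\mu(z').$$

The $M$ arguments of $Q$ are independent of each other and of $\hat\mu$. Since $Q$ is multilinear, expectations pass through it. By Lemma 2.3, the largest absolute bias $e_u$ at height $u$ satisfies
$$e_u\le2^{-6H}+4Me_{u-k}$$
as long as $e_{u-k}\le1/(2M)$. Induction gives $e_u\le2^{3u-6H}$, which also verifies this proviso.

Let $b_u$ be the supremum of $\log^+\|\hat S_I(z)\|_2$ at height $u$. Each monomial of $Q$ is a product of at most $8H2^{k/2}$ independent factors. Thus (2.1) gives
$$b_u\le M\Gamma2^{u/2}+M\log3+8H2^{k/2}b_{u-k}.$$
By induction, $b_u\le(11H)^{u/k}M\Gamma2^{u/2}$. We take for $\hat S$ the statistic at the root. □

## 3. Plug-in and polynomial estimates of the count

We begin with procedures that exhibit the bumps. Such a procedure returns a finite list of disjoint intervals. An interval is false if it contains no $\epsilon/2$-downcrossing of $g$. The loss is
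$$\#\{\text{false intervals}\}+\big(\rho_{3\epsilon/2}(g)-\#\{\text{listed intervals}\}\big)_+,$$
and $R_n^{\rm loc}(\epsilon)$ denotes the minimax risk over $\mathcal F$.

THEOREM 3.1. *For large $n$ and small $\epsilon$,*
$$cKe^{-C\lambda}\le R_n^{\rm loc}(\epsilon)\le CKe^{-c\lambda},\qquad R_n(\epsilon)\le R_n^{\rm loc}(\epsilon).$$

PROOF. The last inequality follows by using the length of the list as an estimate of the count.

For the upper bound, let $\tilde g$ be the empirical version of $f_I^{(r)}$ on each cell $I$. The coefficients of $\tilde g/\epsilon$ in powers of $(x-x_I)/\ell_*$ are sums of independent terms. Each sum has variance at most $C/(n\epsilon^2\ell_*^{2r+1})\le C/\lambda$, and its terms are bounded by $C/(n\epsilon\ell_*^{r+1})\le C/\lambda$. By Bernstein's exponential inequality, $|\tilde g-g|\le\epsilon/2$ on a given cell except with probability $Ce^{-c\lambda}$. List the intervals spanned by a longest sequence of $\epsilon$-downcrossings of $\tilde g$, and apply Lemma 2.1.

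For the lower bound, pack $[0,1]$ with at least $cK$ slots, each made of two consecutive $2$-blocks $I,I'$. Start from the uniform density. Independently and with probability $1/2$, occupy each slot by adding $2\varphi_I-2\varphi_{I'}$. An interval that is not false must contain the midpoint of an occupied slot.

Let $Z_j$ count these midpoints in the $j$-th listed interval, and let $Z_0$ count those in no listed interval. Twice the loss is at least
$$2\sum_{j\ge1}1\{Z_j=0\}+Z_0+\sum_{j\ge1}(Z_j-1)=Z_0+\sum_{j\ge1}|Z_j-1|.$$

The likelihood factorizes over slots, so they are independent given the data. Let $u_i$ be the smaller of the two posterior probabilities for slot $i$. By (1.3), $\mathcal Eu_i\ge ce^{-C\lambda}$. Let $U$ be the sum of the $u_i$ over the slots with midpoint in the $j$-th interval.

If $U\ge2$, the posterior mean of $|Z_j-1|$ is at least $U-1\ge U/2$. If $U<2$, represent slot $i$ as being decided by a fair coin with probability $2u_i$, and deterministically otherwise. Then $Z_j\ne1$ with posterior probability at least $(1-e^{-2U})/2\ge U/5$. The posterior mean of $Z_0$ is at least the sum of the remaining $u_i$. The Bayes risk is thus at least $\frac1{10}\sum_i\mathcal Eu_i$. □

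We now construct an estimate that does not locate the bumps.

LEMMA 3.2. *If $t\ge1$ and $\lambda\le D$, then*
$$R_n(\epsilon)\le CK\big\{e^{-ct}+(1+\lambda^{-\gamma})D^{-2+2\eta}\big\}.$$

PROOF. Put
$$T=\lfloor\min(c_4t,\,3\log D)\rfloor,\qquad W=\frac{D^{2-\eta}}{1+\lambda^{-\gamma}},\qquad k=\lceil\sqrt{\log D}\rceil,$$
where $c_4\le1$ will be fixed in Step 5. If $T=0$ or $W<2^k$, the claim follows from $R_n(\epsilon)\le CK$. Otherwise let $H$ be the largest multiple of $k$ with $2^H\le W$.

*Step 1. Coefficients.* Let $\ell_0$ be the smallest dyadic length that is at least $(D/n)^{1/(2s+1)}$. Put $\ell_j=2^{-j}\ell_0$ for $0\le j\le J$, where $\ell_J=\ell_*$. This is possible because $\lambda\le D$. The numbers $a_j=\ell_j^\beta/\epsilon$ satisfy
$$a_j=2^{-j\beta}a_0\ge c,\qquad a_0\asymp D/t,\qquad\lambda a_0^p\asymp D.\tag{3.1}$$
In particular $J\le C\log D$.

Let $g_j$ equal $f_I^{(r)}$ on each dyadic interval $I$ of length $\ell_j$, and let $g_{-1}=0$. On such an interval write
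$$g_j(x)-g_{j-1}(x)=\epsilon\sum_{i=0}^my_{I,i}\Big(\frac{x-x_I}{\ell_j}\Big)^i.\tag{3.2}$$
Then $y_{I,i}=\int\kappa_{I,i}f$ for a known function $\kappa_{I,i}$ bounded by $C/(\epsilon\ell_j^{r+1})$. It is supported in the parent of $I$ if $j\ge1$, and in $I$ if $j=0$. Lemma 1.1 gives $|y_{I,i}|\le Ca_j$ for $j\ge1$.

Estimate the coefficients of level zero by empirical means from the first half of the sample. Their variances are at most $Ca_0^2/D$ and their summands are bounded by $Ca_0/D$. By Bernstein's inequality, all these pilot estimates are within $Ca_0$ of their targets, except with probability $n^{-2}$. We condition on pilot values with this property.

*Step 2. Signed measures.* Take a Poisson number, with mean $n/4$, of further observations. By independent marking, extract from them independent Poisson processes, two for each pair $(j,i)$, with intensities $n_jf$, where
$$n_j=\frac n{16(m+1)(j+1)^2}.$$
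One of the two serves the intervals of level $j$ that are left children, and the other serves the right children.

Apply Lemma 2.2 to each $y_{I,i}$. Take $y_0$ to be the pilot value if $j=0$ and zero otherwise. Take $A=Ca_j$ with $C$ large, use $T+j$ in place of $T$, and let
$$\delta_j=\frac1{8(m+1)(j+1)^2}.$$
The resulting measures are independent, since any two use different processes or disjoint parts of one process. Their parameters can be taken to satisfy
$$\theta_j\le CT(j+1)^3,\qquad v_j\le\frac{C(j+1)^2}{\lambda a_j^{p-2}}.\tag{3.3}$$

Let $Y_{I,i}$ be independent variables whose laws are the means of these measures. Substitute them for the $y_{I,i}$ in (3.2) and sum over $j$. This defines a random function $\tilde g$ that is a polynomial on each cell. We have $(m+1)\sum_j\delta_j\le1/4$ and $|g_J-g|\le\epsilon/4$. So $|\tilde g-g|\le\epsilon/2$ on a given cell, except with probability $C\sum_je^{-T-j}\le Ce^{-T}$. By Lemma 2.1,
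$$\operatorname{dist}\big(\mathcal E\rho_\epsilon(\tilde g),\ [\rho_{3\epsilon/2}(g),\rho_{\epsilon/2}(g)]\big)\le CKe^{-T}.\tag{3.4}$$
It remains to estimate the number $\mathcal E\rho_\epsilon(\tilde g)$.

*Step 3. Costs.* Let $\hat\mu_I$ be the product of the $m+1$ measures attached to $I$, and let $\omega_j$ be its largest cost at level $j$. By (3.1), (3.3) and $T\le t$,
$$\theta_jv_j/a_j\le C(j+1)^52^{j\beta(p-1)}.$$
The last logarithm in Lemma 2.2 is therefore at most $C(j+1)$. Using the second term of the minimum in that lemma, we get
$$\sum_{j\le J}\omega_j\le C\log^2D+CTa_0\sum_j(j+1)^42^{-j\beta}\le C\log^2D+C_2c_4D,\tag{3.5}$$
where $C_2$ does not depend on $c_4$. Using both terms, we get
$$\omega_j\le(\log D)^C\big(1+\min\{a_j,\ \lambda^{-1}a_j^{2-p}\}\big).$$

An interval of level $j$ contains $2^{J-j}\asymp a_j^{1/\beta}$ cells. We therefore consider the function
$$a\mapsto a^{-1/(2\beta)}\min\{a,\lambda^{-1}a^{2-p}\},\qquad a\ge c.$$
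If $\beta\le1/2$, it is bounded. If $\beta>1/2$, its first branch increases and its second decreases. They meet at $a=\lambda^{-1/(p-1)}$, where their value is $\lambda^{-\gamma/2}$. In both cases
$$\omega_j\le\Gamma\,2^{(J-j)/2},\qquad\Gamma=(\log D)^C(1+\lambda^{-\gamma})^{1/2}.\tag{3.6}$$

*Step 4. The count as a sum of conjunctions.* Divide $[0,1]$ into dyadic windows of $2^H$ cells. This is possible since $2^H\ell_*\le D^2\ell_0\le1$. There are at most $CK2^{-H}$ windows, and the sum of the counts of $\tilde g$ within the windows differs from $\rho_\epsilon(\tilde g)$ by at most their number.

List the excursions of $\tilde g$ outside $[-\epsilon,\epsilon]$ in a window, cell by cell, together with their signs. The count is the number of times a plus is immediately followed by a minus. It thus equals the sum of the counts within the cells, plus the number of pairs of cells $l<l'$ such that:

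- the last excursion in $l$ is positive;
- the first excursion in $l'$ is negative;
- the cells between them have no excursion.

The count within a cell is a sum of at most $m+1$ indicators. So the count in a window is a sum of at most $C4^H$ products $\prod_l\chi_l$, where $\chi_l\in\{0,1\}$ depends only on the restriction of $\tilde g$ to the cell $l$. This restriction depends only on the $Y_{I,i}$ with $I\supset l$.

Fix the values of the coefficients attached to intervals that strictly contain the window. By (3.6), Theorem 2.4 applies to each product, on the tree of dyadic subintervals of the window. Nodes longer than $\ell_0$ carry no coefficients and have cost zero. Add the resulting statistics. Then integrate the fixed values against the product of their own signed measures.

Call the result $\hat\rho_B$, where $B$ is the window. Its mean is within $C$ of the expected count of $\tilde g$ in $B$. By (2.1) and (3.5),
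$$\log\|\hat\rho_B\|_2\le C\log^2D+C_2c_4D+(11H)^{H/k}2^k\,\Gamma\sqrt W.$$
Since $H\le3\log D$, the last term is at most $D^{1-\eta/2+o(1)}$.

*Step 5. The risk.* As $\lambda\le D$, we have $\log K\ge D/(2s+2)$. We can therefore fix $c_4$ so that $\|\hat\rho_B\|_2\le K^{1/4}$. Each window shares coefficients with at most $2^J\le D^C$ windows, and its statistic is independent of the others. Hence $\hat\rho=\sum_B\hat\rho_B$ has standard deviation at most $D^CK^{3/4}\le KD^{-2}$. Together with (3.4), this bounds the conditional risk by
$$CK\big(e^{-T}+2^{-H}+D^{-2}\big).$$
Since $2^{-H}\le2^k/W$ and $2^k\le D^\eta$, the bound has the required form.

Finally, truncate $\hat\rho$ to $[0,CK]$, and return zero if the Poisson number exceeds the number of available observations. This event and a failure of the pilot together add at most $CKn^{-2}$ to the risk. The loss is convex, so averaging over the auxiliary randomization does not increase the risk. □

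THEOREM 3.3. *Let $r\ge1$ be an integer, $s>r$, $L>0$ and $\eta\in(0,1)$. There are positive constants $c,C,n_0,\epsilon_0$, depending only on these parameters, such that for all $n\ge n_0$ and $0<\epsilon\le\epsilon_0$,*
$$cK\,\Psi(C,-\eta)\le R_n(\epsilon)\le CK\,\Psi(c,\eta).$$
*Moreover, for any sequence $\epsilon=\epsilon_n\to0$,*
$$R_n(\epsilon)=o(K)\iff n\epsilon^p(\log n)^{p-1}\to\infty,\qquad R_n^{\rm loc}(\epsilon)=o(K)\iff n\epsilon^p\to\infty.$$

PROOF. The lower bound is Theorem 1.7. The bound $R_n(\epsilon)\le CK$ always holds, and it suffices when $t<1$. When $\lambda>D$, Theorem 3.1 suffices, since $e^{-c\lambda}\le e^{-c\lambda/2}n^{-c/2}$.

In the remaining range, take the geometric mean of the upper bounds of Theorem 3.1 and Lemma 3.2, with weights $\eta$ and $1-\eta$. This gives
$$R_n(\epsilon)\le CKe^{-c\lambda}\big\{e^{-ct}+(1+\lambda^{-\gamma})D^{-2+4\eta}\big\},$$
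and we replace $\eta$ by $\eta/4$.

For $t\ge1$ we have
$$(1+\lambda^{-\gamma})D^{-2}\le2D^{-\min(2,1/\beta)}.\tag{3.7}$$
Taking $\eta$ small shows that $t\to\infty$ implies $R_n(\epsilon)=o(K)$. Lemma 1.5 gives the converse. The second equivalence follows from Theorem 3.1. □

Table 1 follows from the theorem, together with (3.7) for its first row.

## 4. Remarks

*Remark 0.* For modes with $s=2$, we have $K=1/\epsilon$, $\lambda=n\epsilon^5$ and $\gamma=1/4$. Counting starts at a sample size smaller by the factor $\log^4n$ than locating does. With $s=3$, we have $K=\epsilon^{-1/2}$, $\lambda=n\epsilon^{7/2}$ and $\gamma=3/5$, and the factor is $\log^{5/2}n$.

*Remark 1.* The plug-in count of Theorem 3.1 is an integer, so it falls outside $[\rho_{3\epsilon/2}(g),\rho_{\epsilon/2}(g)]$ with probability at most $CKe^{-c\lambda}$. By (1.3), no estimate has an exponent of larger order. The bounds of Fraiman and Meloche have exponents of order $n\epsilon^6$ and $n\epsilon^4$ in the two cases of Remark 0.

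*Remark 2.* The new estimate gives confidence intervals that are valid uniformly over $\mathcal F$. Let $\hat\rho_\epsilon$ attain the upper bound $\bar R(\epsilon)$ of Theorem 3.3, and put $\Delta=\{\bar R(2\epsilon)+\bar R(2\epsilon/3)\}/\alpha$. By Markov's inequality, with probability at least $1-\alpha$,
$$\rho_{3\epsilon}(g)-2\Delta\le\hat\rho_{2\epsilon}-\Delta\le\rho_\epsilon(g)\le\hat\rho_{2\epsilon/3}+\Delta\le\rho_{\epsilon/3}(g)+2\Delta.$$
Here $\Delta=o(K)$ as soon as $t\to\infty$, even if $\lambda\to0$.

*Remark 3.* The error is additive, so the gain below the locating threshold matters for densities with many bumps. When $\lambda\asymp1$, a count of at least $K(\log n)^{-2+\eta}$ is estimated with vanishing relative error, up to the tolerance in the threshold. The estimate requires $s$ and $L$ to be known, and its constants have not been tuned for practical use. We have not determined the best constants in the exponentials of (0.1), nor the factor $(\log n)^{o(1)}$ in Table 1.
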